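# Robust Multi-Hypothesis Testing with Moment Constraints in High Dimensions: An Optimal Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minmax testing among $m$ moment-constrained hypotheses on a compact subset of $\mathbb R^d$ is considered. Magesh, Sun, Veeravalli and Zou obtain a test within $O(\epsilon)$ of the minmax error from a linear program on a grid of order $\epsilon^{-d}$ points, and the known exact dual has $2^m-1$ constraints. Both exponentials are removed here whenever linear combinations of the moment functions can be maximized efficiently. For fixed $\epsilon$ and radius, a test with a certified error bound within $\epsilon$ of the optimum is computed from $\tilde O(m^{\lfloor1/\epsilon\rfloor+1})$ such maximizations. For coordinate-wise first and second moments, the running time is nearly linear in $d$. Every deterministic algorithm is shown to need $\Omega(m^{\lceil1/\epsilon\rceil})$ maximizations, so the exponent is exact unless $1/\epsilon$ is an integer. Under Gap-ETH, an exponent of order $1/\epsilon$ is necessary even for mean constraints on a cube.

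## I. Introduction

A test designed for estimated distributions can fail when the estimates are inaccurate. Robust hypothesis testing, which goes back to Huber [2], replaces each distribution by an uncertainty set and minimizes the worst-case error. Sets defined by moments were studied asymptotically in [3], and more recently in [4].

Magesh, Sun, Veeravalli and Zou [1] treat $m$ hypotheses whose sets constrain $K$ moments to lie near their empirical values. Their main result [1, Theorems 4 and 5] concerns Lipschitz moment functions on a subset of $[0,1]^d$. A linear program on an $\epsilon$-net gives the minmax error to within $L_0\epsilon$, for an instance-dependent constant $L_0$, together with a test that has the same guarantee. The net has order $\epsilon^{-d}$ points, even for the coordinate-wise moments used in their experiments.

The closest other work is on minimax risk classifiers. Mazuelas, Romero and Grünwald [5], following [6], give an exact finite-dimensional dual and an optimal rule built from affine functions of the moment functions. This dual involves a maximum over all observations and all $2^m-1$ nonempty sets of labels. Bondugula, Mazuelas and Pérez [7] avoid enumerating the label sets by sorting at each observation, which requires a finite list of observations. Cutting-surface methods [8] need a routine that finds violated constraints, and so face the same maximum. On a continuous alphabet, these approaches are exponential in either $d$ or $m$. The convex-programming tests of [9] are near-optimal in sample size, which is a different guarantee.

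### A. Our Contributions

To our knowledge, we give the first approximation scheme for this problem that is polynomial in both $m$ and $d$.

- We show that the dual constraints on at most $t$ hypotheses suffice for a test within a factor $t/(t-1)$, and an additive $1/t$, of the optimum (Theorem 1).
- We solve this truncated problem with $\tilde O(m^t)$ maximizations of linear combinations of the moment functions (Theorem 2).
- We prove unconditionally that the resulting exponent of $m$ is optimal (Theorem 3).
- We show that, for mean constraints on a cube, the minmax error encodes the clique number of a graph (Theorem 4).

Several tools are borrowed. Truncating interactions between classes was used in [10], [11] to bound the optimal adversarial classification error from below. Exponential potentials are standard for packing problems [12]. Hiding points outside a ball is a familiar device in oracle lower bounds [13], and embedding a graph in a Cayley graph with the same clique number follows [14], [15].

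## II. Problem Setup

Let $\mathcal X\subset\mathbb R^d$ be compact and $\psi:\mathcal X\to\mathbb R^K$ continuous. For $i\in[m]$, let $\hat Q_i$ be the empirical distribution of the training data under $H_i$, and put $\tau_i=E_{\hat Q_i}[\psi]$. For a radius $\eta>0$, the uncertainty sets are
$$\mathcal P_i=\{P \text{ on }\mathcal X:\ \|E_P[\psi]-\tau_i\|_\infty\le\eta\}.$$
A test is a measurable map $\phi$ from $\mathcal X$ to the probability simplex in $\mathbb R^m$. As in [1], there is one observation and the priors are equal. Define
$$R_i(\phi)=\sup_{P\in\mathcal P_i}E_P[1-\phi_i],\qquad R(\phi)=\frac1m\sum_{i=1}^mR_i(\phi),\qquad \gamma=\inf_\phi R(\phi).$$
An *$\epsilon$-solution* is a pair $(\phi,\hat\gamma)$ with
$$R(\phi)\le\hat\gamma\le\gamma+\epsilon .$$
In these terms, [1] obtains an $L_0\epsilon$-solution from an $\epsilon$-net.

Let $W\ge1$ be a known number with $\|\psi(x)-\psi(x')\|_\infty\le W\eta$ for all $x,x'$. The normalization in [1] allows $W=\max\{1,\sqrt d/\eta\}$.

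An *oracle of tolerance $\zeta\geq 0$* receives $u\in\mathbb R^K$ and returns $\psi(x)$ for some $x\in\mathcal X$ with
$$u^T\psi(x)\ge\max_{x'\in\mathcal X}u^T\psi(x')-\zeta\|u\|_1 .$$
The usual moment functions have efficient oracles.

1. For the moments $x_j,x_j^2$, $j\in[d]$, on $[0,1]^d$, an exact call maximizes $d$ univariate quadratics and costs $O(d)$. Here $W=\max\{1,1/\eta\}$.
2. For 1-Lipschitz functions on $[0,1]^d$ that each depend on $b$ consecutive coordinates, with $b$ fixed, dynamic programming costs $O((d+K)\zeta^{-b})$. This covers banded covariances.
3. For all first and second moments on a Euclidean ball, a call is a trust-region problem [16], solvable to tolerance $\zeta$ in polynomial time.

For arbitrary Lipschitz functions, scanning the net of [1] implements the oracle.

## III. Insights from the Binary Case

Some means of maximizing the moment functions is needed already for two hypotheses. This follows from a standard calculation.

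**Claim 1.** *If $m=2$, $K=1$ and $\tau_2-\tau_1>2\eta$, then*
$$\gamma=\frac12\left(1-\frac{\tau_2-\tau_1-2\eta}{\max\psi-\min\psi}\right).$$

*Proof.* The test $\phi_2=(\psi-\min\psi)/(\max\psi-\min\psi)$ has worst-case error at most this value. The value is also the Bayes error between the distributions with moments $\tau_1+\eta$ and $\tau_2-\eta$ that are supported on one minimizer and one maximizer of $\psi$. ∎

For example, let $\psi(x)=(\frac12-x_1)_+$ on $[0,1]^d$, with training points on $x_1=\frac12$ and $x_1=0$, and $\eta=\frac18$. Then $\gamma=\frac14$. Subtracting a 1-Lipschitz bump of height $\frac18$, supported in a cube of side $\frac14$ inside $\{x_1\ge\frac12\}$, changes $\gamma$ to $\frac3{10}$. There are at least $2^d$ such cubes with disjoint interiors. Thus an algorithm that only evaluates $\psi$ cannot avoid exponential dependence on $d$.

The question is whether the oracle is also sufficient when $m$ is large.

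## IV. Robust Multi-Hypothesis Testing

We first introduce a truncated dual and construct a test from it. We then solve the truncated dual.

### A. Truncated Dual and Robust Test

Define $a_i:\mathcal X\to\mathbb R^{2K+1}$ by
$$a_{i,0}=1,\qquad a_{i,k}=\frac{\psi_k-\tau_{i,k}}{\eta},\qquad a_{i,K+k}=-a_{i,k},\qquad k\in[K].$$
Then $\|a_i(x)\|_\infty\le W$, and $P\in\mathcal P_i$ if and only if $E_P[a_{i,k}]\le1$ for every $k$.

**Lemma 1.** *For every test $\phi$ and finite positive measure $\nu$,*
$$\int(1-\phi_i)\,d\nu\le R_i(\phi)\max_k\int a_{i,k}\,d\nu .$$

*Proof.* We may assume $\nu\ne0$. The maximum, say $s$, is at least $\nu(\mathcal X)>0$. Since $E_{\hat Q_i}[a_{i,k}]=0$ for $k\ge1$, the distribution $\nu/s+(1-\nu(\mathcal X)/s)\hat Q_i$ belongs to $\mathcal P_i$. It dominates $\nu/s$. ∎

For $2\le t\le m$, let $\mathcal C_t$ be the family of nonempty subsets of $[m]$ with at most $t$ elements, and let $N_t=|\mathcal C_t|\le(em/t)^t$. For $w=(w_1,\dots,w_m)$ with $w_i\in\mathbb R_+^{2K+1}$, put
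$$V_w(C,x)=|C|-1-\sum_{i\in C}w_i^Ta_i(x),\qquad J(w)=\frac1m\sum_{i=1}^m\|w_i\|_1 .$$
The truncated dual is the convex program
$$\gamma_t=\min_{w\ge0}\ J(w)\quad\text{s.t.}\quad \max_{x\in\mathcal X}V_w(C,x)\le0,\quad C\in\mathcal C_t. \tag{1}$$
Each constraint is checked by one oracle call, because $V_w(C,\cdot)$ is affine in $\psi$. The case $t=m$ is a form of the exact dual in [5] and [1, Theorem 3].

Let $\rho_t=\frac{1-1/m}{1-1/t}\in[1,2]$, and define
$$f_i(x)=\big(1-\rho_tw_i^Ta_i(x)\big)_+,\qquad \phi^w_i(x)=f_i(x)+\frac1m\Big(1-\sum_{j=1}^mf_j(x)\Big). \tag{2}$$

**Theorem 1.** *We have $\gamma_t\le\min\{\gamma,1-1/t\}$. For every $w$ feasible in (1), $\phi^w$ is a test with $R(\phi^w)\le\rho_tJ(w)$. In particular, an optimal $w$ satisfies*
$$R(\phi^w)\le\rho_t\gamma_t\le\min\Big\{\rho_t\gamma,\ \gamma+\frac1t-\frac1m\Big\}.$$

*Proof.* The choice $w_i=(1-1/t,0,\dots,0)$ is feasible, so $\gamma_t\le1-1/t$.

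Fix a test $\phi$, an index $i$ and a finite set $S\subset\mathcal X$. By Lemma 1,
$$\max_\nu\min_\lambda\int\big(1-\phi_i-R_i(\phi)\lambda^Ta_i\big)\,d\nu\le0,$$
where $\nu$ and $\lambda$ range over distributions on $S$ and on $\{0,\dots,2K\}$. The minmax theorem for matrix games gives a $\lambda$ with $R_i(\phi)\lambda^Ta_i\ge1-\phi_i$ on $S$. By compactness of the simplex, one $\lambda$ works on all of $\mathcal X$. Set $w_i=R_i(\phi)\lambda$. Then
$$V_w(C,x)\le\sum_{i\in C}\phi_i(x)-1\le0,\qquad J(w)=R(\phi).$$
Hence $\gamma_t\le\gamma$.

Now let $w$ be feasible. We claim that
$$\rho_t\sum_{i\in C}w_i^Ta_i(x)\ge|C|-1\qquad\text{for all } C\subseteq[m],\ x\in\mathcal X. \tag{3}$$
For $|C|\le t$, this follows from $\rho_t\ge1$. For $|C|>t$, averaging the constraints over the $t$-element subsets of $C$ gives $\sum_{i\in C}w_i^Ta_i(x)\ge|C|(1-1/t)$. The left side of (3) is then at least $|C|(1-1/m)\ge|C|-1$.

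Applying (3) to $C=\{i:f_i(x)>0\}$ gives $\sum_if_i(x)\le1$, so $\phi^w$ is a test. Moreover $1-\phi_i^w\le\rho_tw_i^Ta_i$. Taking expectations under any $P\in\mathcal P_i$ gives $R_i(\phi^w)\le\rho_t\|w_i\|_1$.

Finally, $(\rho_t-1)(1-1/t)=1/t-1/m$, and therefore
$$\rho_t\min\{\gamma,1-1/t\}\le\min\{\rho_t\gamma,\ \gamma+1/t-1/m\}. \tag{4}$$
This gives the last assertion. ∎

### B. Solving the Truncated Dual

A general-purpose cutting-plane method would multiply $N_t$ by a further polynomial in $m$. To obtain the optimal exponent, we change at most $t$ of the vectors $w_i$ at a time and recheck only the affected constraints.

Fix $0<\xi\le\frac12$, and set
$$\beta=\frac{2\ln(2K+2)}{\xi},\qquad h=\frac{\xi}{2\beta W^2},\qquad \Phi(\ell)=\frac2\beta\ln\Big(1+\sum_{k=0}^{2K}e^{\beta(\ell_k-1)}\Big).$$
The algorithm keeps a list $\mathcal A$ of pairs $(C,x)\in\mathcal C_t\times\mathcal X$, with repetitions allowed. Only $\psi(x)$ needs to be stored. The list determines
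$$\nu_i=h\sum_{(C,x)\in\mathcal A:\ i\in C}\delta_x,\qquad \ell_i=\int a_i\,d\nu_i,\qquad w_i=\nabla\Phi(\ell_i).$$

**Algorithm 1.** Start with $\mathcal A$ empty and every set in $\mathcal C_t$ marked. Repeat the first applicable step.

1. If some $(C,x)\in\mathcal A$ has $V_w(C,x)<-\xi|C|$, delete one copy of it.
2. If some $C$ is marked, unmark it and call the oracle to maximize $V_w(C,\cdot)$. If the answer $x$ has $V_w(C,x)>\xi|C|$, insert $(C,x)$.
3. Stop. Obtain $\tilde w$ by adding $2\xi$ to every $w_{i,0}$, and return $\phi=\phi^{\tilde w}$ and $\hat\gamma=\rho_tJ(\tilde w)$.

After each insertion or deletion of $(C,x)$, update $w_i$ for $i\in C$ and mark every set in $\mathcal C_t$ that meets $C$.

**Theorem 2.** *Let $\Lambda=12W^2\xi^{-3}\ln(2K+2)$. With an oracle of tolerance $\eta\xi/2$, Algorithm 1 uses at most $(1+t\Lambda)N_t$ calls and $O(t^2\Lambda^2KN_t)$ other arithmetic operations, including exponentials. Its output satisfies*
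$$R(\phi)\le\hat\gamma\le\min\Big\{\rho_t\gamma,\ \gamma+\frac1t-\frac1m\Big\}+12\xi .$$

*Proof.* We have $\nabla\Phi\ge0$ and $\|\nabla\Phi\|_1\le2$. We also use
$$2\big(\max_k\ell_k-1\big)_+\le\Phi(\ell)\le\nabla\Phi(\ell)^T(\ell-\mathbf 1)+\xi, \tag{5}$$
$$\Phi(\ell+z)\le\Phi(\ell)+\nabla\Phi(\ell)^Tz+\beta\|z\|_\infty^2 . \tag{6}$$
The lower bound in (5) is immediate. For the other two bounds, normalize the $2K+2$ terms inside the logarithm to a probability vector. Then $\Phi(\ell)-\nabla\Phi(\ell)^T(\ell-\mathbf 1)$ is $2/\beta$ times its entropy, which is at most $\xi$. The second derivative of $\Phi$ in direction $z$ is $2\beta$ times the variance of $(0,z_0,\dots,z_{2K})$ under this vector, which gives (6).

Define
$$U=h\sum_{(C,x)\in\mathcal A}(|C|-1),\qquad M=h\sum_{(C,x)\in\mathcal A}|C|,\qquad F=U-\sum_{i=1}^m\Phi(\ell_i).$$

*Upper bounds on $F$.* Put $s_i=(\max_k\ell_{i,k}-1)_+$, so that $F\le U-2\sum_is_i$. Every test $\phi'$ satisfies $|C|-1\le\sum_{i\in C}(1-\phi'_i(x))$. Lemma 1 therefore gives
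$$U\le\sum_i\int(1-\phi_i')\,d\nu_i\le\sum_iR_i(\phi')(1+s_i)\le mR(\phi')+\sum_is_i .$$
Also $U\le(1-1/t)M$ and $M=\sum_i\ell_{i,0}\le m+\sum_is_i$. It follows that
$$F\le m\min\{\gamma,1-1/t\},\qquad F\le2m-M. \tag{7}$$

*Progress.* Initially $F\ge-m\xi$, by (5). By (6), inserting or deleting $(C,x)$ as prescribed increases $F$ by at least
$$h|V_w(C,x)|-|C|\beta h^2W^2\ge|C|h\xi/2 .$$
By (7), the sum of $|C|$ over all insertions and deletions is therefore at most $3m/(h\xi)=m\Lambda$. Also by (7), $M\le3m$ throughout.

*Cost.* Each index lies in at most $tN_t/m$ members of $\mathcal C_t$. Hence at most $N_t+t\Lambda N_t$ marks are ever placed, and each call removes one. Preparing a call and processing its answer cost $O(tK)$.

The list has to be scanned again only after it changes. There are at most $m\Lambda$ changes, and a scan costs $O(KM/h)=O(Km\Lambda)$. Since $m^2\le2N_t$, the stated operation count follows.

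*Feasibility at termination.* Every $C\in\mathcal C_t$ has been examined, without an insertion, since the vectors $w_i$, $i\in C$, last changed. The coefficient of $\psi$ in $V_w(C,\cdot)$ has $\ell_1$-norm at most $2|C|/\eta$, so the oracle error is at most $\xi|C|$. Thus $V_w(C,x)\le2\xi|C|$ for all $x$, and $\tilde w$ is feasible in (1). Theorem 1 gives $R(\phi)\le\hat\gamma$.

*Value at termination.* Since no pair can be deleted,
$$\sum_iw_i^T\ell_i=U-h\sum_{(C,x)\in\mathcal A}V_w(C,x)\le U+\xi M\le U+3m\xi .$$
The upper bound in (5) now gives $\sum_i\|w_i\|_1\le F+4m\xi$. By (7),
$$J(\tilde w)\le\min\{\gamma,1-1/t\}+6\xi .$$
Multiply by $\rho_t\le2$ and apply (4). ∎

**Corollary 1.** *For fixed $\epsilon\in(0,1)$, an $\epsilon$-solution can be computed deterministically with*
$$O_\epsilon\big(m^{\lfloor1/\epsilon\rfloor+1}\,W^2\ln(2K)\big)$$
*oracle calls. For coordinate-wise first and second moments on $[0,1]^d$ and $\eta\le1$, the total number of operations is*
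$$O_\epsilon\big(m^{\lfloor1/\epsilon\rfloor+1}\,\eta^{-4}\,d\ln^2(2d)\big).$$

*Proof.* Let $t_0=\lfloor1/\epsilon\rfloor+1$. Apply Theorem 2 with $t=\min\{m,t_0\}$ and $\xi=(\epsilon-1/t_0)/12$. ∎

## V. Lower Bounds

### A. Number of Oracle Calls

In this subsection, an algorithm knows $m$, $K$, $\eta$, $W$ and the $\tau_i$, and learns about $\psi(\mathcal X)$ only through an exact oracle. All instances have $d=K=m$, $\psi(x)=x$, $\mathcal X\subseteq[-1,1]^m$ and $W=2/\eta$. Their uncertainty sets are pairwise disjoint, so after rescaling they lie in the setting of [1].

**Theorem 3.**

*(a) For every $\epsilon\in(0,1)$ there are $\eta,c>0$ such that, for all large $m$, a deterministic algorithm that returns $\hat\gamma\in[\gamma,\gamma+\epsilon]$ needs at least $c\,m^{\lceil1/\epsilon\rceil}$ calls in the worst case. A randomized algorithm that succeeds with probability $2/3$ needs at least $c\,m^{\lceil1/\epsilon\rceil-1}$.*

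*(b) Let $t\ge2$, $m\ge2^{30}t$, $\epsilon=1/(64t)$ and $\eta=1/(6\sqrt t)$. A deterministic algorithm for the same task needs at least $(m/(2^{30}t))^t$ calls.*

*(c) For every $\epsilon\in(0,\frac14)$ there are $\eta,c>0$ such that, for all large even $m$, a deterministic algorithm that returns only a test with $R(\phi)\le\gamma+\epsilon$ needs at least $c\,m^{\lceil1/(4\epsilon)\rceil}$ calls.*

Part (a) matches Corollary 1 up to a factor $O(\ln m)$ whenever $1/\epsilon$ is not an integer. Part (b), with $t$ proportional to $m$, shows that computing $\gamma$ exactly needs $2^{\Omega(m)}$ calls.

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^m$, $\mathbf e_i$ the $i$th unit vector and $\mathbf 1_C$ the indicator vector of $C$. The next lemma adds points to $\mathbb B$ that make testing hard without changing the answers to given queries.

**Lemma 2.** *Let $2\le t\le T\le m$ and $2\le r\le L$ be integers. Let $\alpha,\theta>0$ satisfy*
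$$\alpha(\sqrt{t-1}+T\theta)\le1,\qquad \alpha(r-1)\le\eta L. \tag{8}$$
*Put*
$$p_1=\Big(\frac{eT}{\theta^2tm}\Big)^t,\qquad p_2=m\binom Lr\Big(\frac{2T}m\Big)^r .$$
*For any $q$ vectors in $\mathbb R^m$, there are a compact set $Y$ with $\mathbb B\subseteq Y\subseteq[-1,1]^m$ and distributions $P_1,\dots,P_m$ on $Y$ such that:*

1. *$\max_{y\in Y}u^Ty=\|u\|_2$ for each of the $q$ vectors $u$;*
2. *$\|E_{P_i}[x]-\alpha\mathbf e_i\|_\infty\le\eta$ for every $i$;*
3. *$\frac1m\sum_iE_{P_i}[\phi_i]\le\frac1T+LTqp_1+p_2$ for all nonnegative functions $\phi_i$ with $\sum_i\phi_i\le1$.*

*Proof.* Discard zero vectors and normalize the others to unit length. Call a $T$-element set $C$ *exposed* if, for one of these vectors $u$, it contains at least $t$ indices with $u_i>\theta$. If $C$ is not exposed, then Cauchy–Schwarz and (8) give
$$u^T(\alpha\mathbf 1_C)\le\alpha(\sqrt{t-1}+T\theta)\le1. \tag{9}$$
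A unit vector has at most $\theta^{-2}$ coordinates above $\theta$. A uniformly random $T$-element set is therefore exposed with probability at most
$$q\binom{\lfloor\theta^{-2}\rfloor}{t}(T/m)^t\le qp_1 .$$

Take $L$ independent uniform cyclic orderings of $[m]$. Each has $m$ intervals of length $T$. Counted with multiplicity, there are $Lm$ intervals, and every index lies in $LT$ of them. Let $Y$ consist of $\mathbb B$ and the points $\alpha\mathbf 1_C$ for the unexposed intervals $C$. Since (8) implies $\alpha\le1$, this set lies in the cube. Property 1 follows from (9).

Call $i$ *crowded* if some $j\ne i$ shares an interval with $i$ in at least $r$ orderings. In one ordering, a given pair shares an interval with probability at most $2T/m$. Hence $i$ is crowded with probability at most $p_2$.

Call $i$ *bad* if it is crowded or lies in an exposed interval. The expected fraction of bad indices is at most $LTqp_1+p_2$. Fix orderings for which the fraction is no larger.

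For bad $i$, let $P_i=\delta_{\alpha\mathbf e_i}$. For the other $i$, let $P_i$ be the law of $\alpha\mathbf 1_C$, where $C$ is uniform among the $LT$ intervals containing $i$. Its mean has $i$th coordinate $\alpha$, and its other coordinates lie in $[0,\alpha(r-1)/L]$. This proves property 2.

The indices that are not bad contribute to $\frac1m\sum_iE_{P_i}[\phi_i]$ at most
$$\frac1{mLT}\sum_{C\text{ unexposed interval}}\ \sum_{i\in C}\phi_i(\alpha\mathbf 1_C)\le\frac1T .$$
The bad indices contribute at most their fraction. This proves property 3. ∎

*Proof of Theorem 3.* Let $\hat Q_i=\delta_{\alpha\mathbf e_i}$ and $\eta<\alpha/2$. On $\mathcal X=\mathbb B$ there is a test with $\phi_i(x)\ge x_i^2$ for all $i$. By Jensen's inequality,
$$\gamma(\mathbb B)\le1-(\alpha-\eta)^2. \tag{10}$$
Suppose that the parameters satisfy (8) and
$$(\alpha-\eta)^2\ge\epsilon+3/T,\qquad p_2\le1/T. \tag{11}$$
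Run a correct deterministic algorithm on $\mathbb B$. It makes $q$ calls and returns $\hat\gamma\le1-3/T$. Apply Lemma 2 to these calls. The same answers are valid for $\mathcal X=Y$, so
$$1-3/T\ge\hat\gamma\ge\gamma(Y)\ge1-2/T-LTqp_1 .$$
Consequently
$$q\ge\frac1{LT^2p_1}. \tag{12}$$

*(a)* Let $t=\lceil1/\epsilon\rceil$, so that $\epsilon<1/(t-1)$. Choose $\alpha$ with $\epsilon<\alpha^2<1/(t-1)$. Then choose $\eta<\alpha/2$ and $T\ge t$ satisfying the first inequality of (11). Finally take $r=2$, $L=\lceil\alpha/\eta\rceil$ and $\theta$ small enough for (8).

None of these parameters depends on $m$. Hence $p_1=O(m^{-t})$ and $p_2=O(1/m)$, and (12) proves the deterministic bound.

For a randomized algorithm with at most $q$ calls, draw the orderings independently of its random bits. Let $Y'$ consist of $\mathbb B$ and the points of all $Lm$ intervals. The oracle for $Y'$ answers as the oracle for $\mathbb B$ does whenever that answer is valid. Consider two events:

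- The run on $\mathbb B$ exposes some interval. This has probability at most $Lmqp_1$.
- More than a fraction $1/T$ of the indices are crowded. This has probability at most $Tp_2$.

For $q\le cm^{t-1}$, small $c$ and large $m$, both probabilities are at most $1/10$. Outside these events, the runs on $\mathbb B$ and $Y'$ coincide, and the proof of Lemma 2 gives $\gamma(Y')\ge1-2/T$. An answer that is correct for $\mathbb B$ is then wrong for $Y'$. The failure probability on some $Y'$ is therefore at least $\frac23-\frac15>\frac13$.

*(b)* Take $\alpha=1/(2\sqrt t)$, $T=64t$, $\theta=1/(64\sqrt t)$, $r=t$ and $L=3t$. Then (8) holds. So does (11), because $(\alpha-\eta)^2=1/(9t)$ and
$$p_2\le16T(16T/m)^{t-1}\le2^{10}t\,2^{-20(t-1)}\le1/T .$$
Moreover $p_1\le(2^{20}t/m)^t$ and $LT^2\le2^{10t}$. Now apply (12).

*(c)* We use $2m$ hypotheses, which only changes $c$. Let $t=\lceil1/(4\epsilon)\rceil$, $k=t-1$ and $\epsilon'=2\epsilon+1/(2k)<1/k$. For this $t$, choose the parameters as in (a), with $\epsilon'$ in place of $\epsilon$.

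Let $\mathcal X=\mathbb B\times\mathbb B$. The first group of $m$ hypotheses has training points $(\alpha\mathbf e_i,0)$, and the second has $(0,\alpha\mathbf e_i)$. Let $\phi$ be the returned test, regarded as a function on $[-1,1]^{2m}$. Let $S_1$ and $S_2$ be the averages of $1-R_i(\phi)$ over the two groups.

Let $\mu$ be the law of $(\alpha\mathbf 1_C,\alpha\mathbf 1_{C'})$ for independent uniform $k$-element sets $C,C'$. It is supported on $\mathcal X$. For large $m$, conditioning on $i\in C$ or on $i\in C'$ gives a member of the corresponding uncertainty set, and each such member is dominated by $(m/k)\mu$. Hence $S_1+S_2\le1/k$. By symmetry, assume $S_2\le1/(2k)$.

Apply Lemma 2 to the first halves of the queries. The same run is valid on $Y\times\mathbb B$. There the worst-case success probability of $\phi$ is at most
$$\frac12\Big(\frac2T+LTqp_1+\frac1{2k}\Big).$$
Using the test from (10) on the second group alone gives success probability at least $\frac12(\alpha-\eta)^2$. This exceeds the displayed quantity by at most $\epsilon$, since the algorithm is correct. With (11) for $\epsilon'$, this yields (12) again. ∎

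### B. Mean Constraints on a Cube

The growth of the exponent is not caused by hiding $\mathcal X$. It persists for the simplest explicit instances.

**Theorem 4.** *From a graph $G$ with $n\ge2$ vertices and clique number $\omega$, one can construct in polynomial time an instance with $\mathcal X=[-1,1]^d$, $\psi(x)=x$, $m\le8n^6$, $d\le m^2$ and $\eta=1/(nm)$, such that*
$$\Big|\gamma-\Big(1-\frac1\omega\Big)\Big|\le\frac1n .$$

*Proof.* Lemma 3 in the Appendix constructs a graph $\Gamma$ on $[m]$ with clique number $\omega$. It has a family $\mathcal D$ of $nm$ cliques of size $\omega$, such that each vertex lies in $n\omega$ of them and each pair of vertices lies in at most one. The family $\mathcal D$ is used only in the analysis.

Use one coordinate for each nonadjacent pair $\pi=\{i,j\}$ with $i<j$. Set $\tau_{i,\pi}=1$, $\tau_{j,\pi}=-1$, and $\tau_{l,\pi}=0$ for all other $l$. Let $\hat Q_i=\delta_{\tau_i}$.

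For the upper bound on $\gamma$, put
$$g_i(x)=1-\sum_{\pi\ni i}(1-\tau_{i,\pi}x_\pi)\le1 .$$
If $g_i(x)>0$, then $\tau_{i,\pi}x_\pi>0$ for every $\pi\ni i$. Thus $\{i:g_i(x)>0\}$ is a clique, and there is a test with $\phi_i\ge(g_i)_+/\omega$. Under every $P\in\mathcal P_i$,
$$E_P[\phi_i]\ge\frac{1-m\eta}{\omega}\ge\frac1\omega-\frac1n .$$

For the lower bound, let $x_D=\sum_{j\in D}\tau_j$ for $D\in\mathcal D$. The summands have disjoint supports, so $x_D\in\mathcal X$. Let $P_i'$ be the law of $x_D$ for a uniform $D\in\mathcal D$ containing $i$, and write its mean as $\tau_i+b_i$.

Then $b_i$ vanishes on the support of $\tau_i$. Also $\|b_i\|_\infty\le1/(n\omega)$, because each $j\ne i$ lies in at most one of these cliques. Hence $y_i=\tau_i-(n-1)b_i$ belongs to $\mathcal X$, and
$$P_i=\Big(1-\frac1n\Big)P_i'+\frac1n\delta_{y_i}$$
has mean $\tau_i$. For every test,
$$\frac1m\sum_iE_{P_i}[\phi_i]\le\frac1{mn\omega}\sum_{D\in\mathcal D}\sum_{i\in D}\phi_i(x_D)+\frac1n\le\frac1\omega+\frac1n .$$
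This proves the lower bound. ∎

The Gap Exponential Time Hypothesis (Gap-ETH) asserts that, for some constant gap, distinguishing satisfiable sparse 3-CNF formulas from those that are far from satisfiable takes exponential time. Chalermsook et al. [17] prove the following under Gap-ETH. There are $c_0,k_0>0$ such that, for all integers $k'\ge k\ge k_0$, no algorithm distinguishes $\omega\ge k'$ from $\omega<k$ in time $O_{k,k'}(n^{c_0k})$.

**Corollary 2.** *Consider computing $\gamma$ to within $\epsilon$ for mean constraints on a cube. Unless $\mathrm P=\mathrm{NP}$, this cannot be done in time polynomial in $m$, $d$, $1/\eta$ and $1/\epsilon$. Under Gap-ETH, there is $c>0$ such that, for every sufficiently small $\epsilon$, it cannot be done in time $O_\epsilon((md/\eta)^{c/\epsilon})$.*

*Proof.* For the first assertion, pad a graph on $n_0$ vertices with isolated vertices until $n=8n_0^2$, and take $\epsilon=1/n$. Theorem 4 gives $1/\omega$ to within $1/(4n_0^2)$, which determines $\omega$.

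For the second, take $k=\lfloor1/(8\epsilon)\rfloor$ and $k'=2k$. The values of $1/\omega$ in the two cases differ by at least $4\epsilon$. For $n>2/\epsilon$, an $\epsilon$-approximation of $\gamma$ therefore distinguishes them. Since $md/\eta=O(n^{25})$, a small enough $c$ contradicts the result of [17]. ∎

## VI. Conclusion

Given a routine that maximizes linear combinations of the moment functions, the value and test guarantees of [1] can be achieved without a grid. For each fixed accuracy, the cost is polynomial in the dimension, the number of hypotheses and the inverse radius. For deterministic algorithms that certify their error bound, the optimal exponent of $m$ is $\lceil1/\epsilon\rceil$ whenever $1/\epsilon$ is not an integer. The exponent is determined to within one for randomized algorithms at these accuracies, and to within a factor of about four when no certificate is required. As in [1], the guarantees concern a single observation.

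## Appendix

### A. A Graph Covered Evenly by Maximum Cliques

**Lemma 3.** *From a graph $G$ with $n\ge2$ vertices and clique number $\omega$, one can construct in polynomial time a graph $\Gamma$ with $m\le8n^6$ vertices and clique number $\omega$. It has a family of $nm$ cliques of size $\omega$, counted with multiplicity, such that each vertex lies in $n\omega$ of them and each pair of vertices lies in at most one.*

*Proof.* Let $G'$ consist of $n$ disjoint copies of $G$, with vertices labelled $1,\dots,n^2$. Choose a prime $p$ with $n^2<p\le2n^2$, and put $\sigma_v=(v,v^2,v^3)\in\mathbb Z_p^3$.

Since $p>3$, Newton's identities show that $\sigma_v+\sigma_y+\sigma_z$ determines the multiset $\{v,y,z\}$. In particular, a nonzero difference $\sigma_v-\sigma_y$ determines the ordered pair $(v,y)$.

The vertices of $\Gamma$ are the $m=p^3$ elements of $\mathbb Z_p^3$. Two are adjacent if their difference is $\sigma_v-\sigma_y$ for an edge $vy$ of $G'$.

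Choose a maximum clique in each copy of $G$, and take all translates of their images under $\sigma$. These are $nm$ cliques of size $\omega$, and every vertex lies in $n\omega$ of them. If two distinct vertices lie in one of these cliques, their difference determines $(v,y)$, and hence both the copy and the translation.

It remains to show that $\Gamma$ has no larger clique. After a translation, a clique contains $0$, and its other elements correspond to ordered edges of $G'$. Let $(v,y)$ and $(v',y')$ be two distinct such edges. Their adjacency in $\Gamma$ gives an edge $zz'$ of $G'$ with
$$\{v,y',z'\}=\{y,v',z\}$$
as multisets. If $v\ne v'$ and $y\ne y'$, then the left side has two entries outside $\{y,v'\}$ and the right side has at most one, which is impossible. Thus either $v=v'$ and $yy'$ is an edge, or $y=y'$ and $vv'$ is an edge.

Distinct ordered pairs that pairwise agree in one entry all agree in the same entry. That common entry, together with the remaining entries, forms a clique in $G'$ of the same size as the given clique in $\Gamma$. ∎
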